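# The Conditional Super Learner Can Run Uphill

Claude

*Autonomous unpublished manuscript*

## Abstract

The Conditional Super Learner (CSL) of Valdes, Interian, Gennatas and van der Laan alternates between routing observations by their cross-validated losses and refitting each expert on its own region. Its rate theorem concerns the exact minimizer of the cross-validated risk. We study how much of that guarantee the algorithm retains, for squared loss, bounded outcomes, $K$ constant experts, fixed folds and an exact routing step.

Suppose there are at most $n$ candidate routers and $C\log n\le K\le cn/\log n$. With high probability, $T$ iterations add at most $O(\sqrt{K/n}+TK/n)$ to the risk of the initial router. We construct a distribution and a class of routers for which the term $TK/n$ is attained until the excess risk has constant order. In this example, on the same sample and from every start, iterating with training losses reaches a best router, while iterating with cross-validated losses approaches the worst risk in the class. In a second example the distribution, the class and $K$ do not depend on $n$, and the algorithm is inconsistent when started at a suitable optimal router and run for $n^2$ or more iterations.

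## 1 Introduction

Cross validation selects one estimator from a library almost as well as an oracle would [13]. Valdes, Interian, Gennatas and van der Laan [12] let the selected estimator depend on the covariates. Under a bound on sectional variation, their Theorem 3.1 places the minimizer of the cross-validated risk within $O_P(n^{-1/2})$ of the best candidate in risk. To approximate that minimizer, their Algorithm 1 alternates two steps in the manner of $K$-means [5]. They observe that the alternation is monotone when training losses are used, and they choose cross-validated losses instead to guard against overfitting.

An alternating method can stop at a poor local minimum, so an unconditional extension of their theorem to the algorithm is too much to ask. One might still expect an extension when the start is optimal, or when the iteration with training losses has no poor fixed points. Cross validation changes each step only slightly. We show that both extensions fail, because these small changes can all push in the same direction.

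The closest earlier results come from three areas.

- **Cross validation.** Out-of-fold updates were proposed for the EM algorithm by Shinozaki and Ostendorf [11]. Lower bounds such as those of Nachum, Urbanke and Weinberger [7] concern the error of a cross-validated risk estimate, with no iteration.
- **Alternating minimization.** Vattani [14] builds $K$-means instances that take exponentially many steps, all of them downhill.
- **Inexact descent.** Bolte, Le, Moulines and Pauwels [2] show that small persistent errors have small effects for semialgebraic objectives. Whitney's function that is nonconstant on an arc of critical points [16], and the subgradient examples of Ríos-Zertuche [10], show what can go wrong without such regularity.

We borrow Whitney's geometry. Our errors, however, cannot be chosen by an adversary, since they must come from ordinary cross validation on one i.i.d. sample. We know of no earlier bound, upper or lower, on the risk that the cross-validated iteration accumulates. In the setting of Section 2, we do the following.

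1. Bound the accumulated risk for every finite class of routers (Theorem 3.2).
2. Construct a class that attains the bound for $C\log n\le K\le cn/\log n$, and on which the two kinds of loss move the algorithm in opposite directions from every start (Theorem 3.7).
3. Construct one distribution and one class, with $K$ fixed, on which a long run from a suitable optimal router is inconsistent (Theorem 3.8).
4. Transfer the first construction to two least squares experts routed by the best decision stump among at most $n$ binary covariates (Corollary 3.10).

## 2 Conditional Super Learner

### 2.1 Definitions

We observe i.i.d. pairs $(X_i,Y_i)$, $i\le n$, with $|Y|\le2$. The number of folds $V\ge2$ is fixed and divides $n$. The folds $I_1,\dots,I_V$ have equal size, are independent of the data, and are kept throughout the run. Constants $c,C>0$ may depend on $V$ and may change from line to line.

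A **router** is a map $o$ from the covariate space to $\{1,\dots,K\}$. It is called the oracle in [12]. Routers are drawn from a class $\mathcal O$. Each expert predicts a constant. For $\theta\in\mathbb R^K$ put
$$R(o,\theta)=\mathbb E(Y-\theta_{o(X)})^2,\qquad \mu_k(o)=\mathbb E[Y\mid o(X)=k],$$
$$\rho(o)=R(o,\mu(o)),\qquad \rho_*=\inf_{o\in\mathcal O}\rho(o).$$
A router is **optimal** if $\rho(o)=\rho_*$. Means over empty or null sets are taken to be $0$.

### 2.2 Fitting the experts and the router

Let $\hat\theta_k(o)$ be the sample mean of $Y$ on $\{o=k\}$, and let $\hat\theta_k^{-v}(o)$ be the same mean computed without fold $v$. With experts fitted under $o$, a new router $o'$ is scored by one of two criteria:
$$Q^{\rm cv}(o'\mid o)=\frac1n\sum_{v}\sum_{i\in I_v}\big(Y_i-\hat\theta^{-v}_{o'(X_i)}(o)\big)^2,\qquad
Q^{\rm tr}(o'\mid o)=\frac1n\sum_{i}\big(Y_i-\hat\theta_{o'(X_i)}(o)\big)^2 .$$

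### 2.3 Two versions of the algorithm

A **cross-validated run** starts at some $o_0\in\mathcal O$ and takes
$$o_{T+1}\in\operatorname*{argmin}_{o'\in\mathcal O}Q^{\rm cv}(o'\mid o_T).$$
By Lemma 2.1 of [12], this is Algorithm 1 of that paper with its weighted classification problem solved exactly. Any initialization of the experts produces some $o_0$ at the first routing step. A **training run** uses $Q^{\rm tr}$ instead. All results hold however ties are broken.

After $T$ iterations the experts are refitted on the whole sample. The output has risk
$$\mathcal R_T=R(o_T,\hat\theta(o_T))\ \ge\ \rho(o_T).$$

## 3 Theoretical Guarantees and Their Limits

This section has three parts:

1. An upper bound (Section 3.1).
2. The components of the examples (Sections 3.2 to 3.4).
3. The lower bounds (Sections 3.5 to 3.7).

### 3.1 How fast the risk can grow

**Lemma 3.1.** *Fix a router whose regions have probabilities $p_k$. In a sample of size $m$, let $m_k$ be the count of region $k$ and $e_k$ the error of its sample mean. For $x\ge1$, with probability at least $1-2e^{-x}$,*
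$$\sum_k(m_k+mp_k)e_k^2\le C(K+x).$$

**Proof.** Condition on the region of each observation. By Hoeffding's lemma, the variables $\sqrt{m_k}\,e_k$ are independent and sub-Gaussian with variance proxy $4$. Hence $\mathbb E\exp(m_ke_k^2/16)\le\sqrt2$, and $\sum_km_ke_k^2\le16(K+x)$ except with probability $e^{-x}$.

For $S\subset\{1,\dots,K\}$, write $m_S$ and $p_S$ for the corresponding sums. Chernoff's bound gives $\Pr(m_S<mp_S/2)\le e^{-mp_S/8}$. So, except with probability $e^{-x}$, every $S$ with $m_S<mp_S/2$ has $mp_S\le8(K+x)$. Apply this to $S=\{k:m_k<mp_k/2\}$ and use $e_k^2\le16$ on $S$. Off $S$, use $mp_k\le2m_k$. $\square$

**Theorem 3.2.** *Let $\mathcal O$ be finite, $\eta\in(0,1)$, and $D=K+\log(|\mathcal O|/\eta)$. With probability at least $1-\eta$, simultaneously for all starts and all $T$,*
$$\mathcal R_T\le\rho(o_0)+C\sqrt{D/n}+CTD/n\qquad\text{for cross-validated runs,}$$
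$$\mathcal R_T\le\rho(o_0)+C\sqrt{D/n}\qquad\text{for training runs.}$$

**Proof.** Risks are at most $16$, so assume $D\le n$. For a router $o$, let $n_{kv}$ and $\bar Y_{kv}$ be the count and mean of region $k$ in fold $v$. Let $W(o)$ be the sum of squared deviations from these means, divided by $n$. For any vectors $\theta^1,\dots,\theta^V$,
$$\frac1n\sum_v\sum_{i\in I_v}(Y_i-\theta^v_{o(X_i)})^2=W(o)+\frac1n\sum_{k,v}n_{kv}(\bar Y_{kv}-\theta_k^v)^2. \tag{1}$$

Apply Lemma 3.1 with $x=\log(|\mathcal O|/\eta)+C$ to each fold, to the complement of each fold, and to the whole sample. Given the complement of fold $v$, the quantity $\sum_kn_{kv}(\hat\theta_k^{-v}-\mu_k)^2$ is a sum of independent variables in $[0,16]$. On the event of the lemma its mean is at most $CD$, so by Chernoff's bound it is at most $CD$ except with probability $e^{-x}$.

By (1), both $Q^{\rm cv}(o\mid o)$ and the empirical loss of $\mu(o)$ then lie in $[W(o),W(o)+CD/n]$. So does $Q^{\rm tr}(o\mid o)$, which lies between $W(o)$ and that empirical loss. Hoeffding's inequality and a union bound now give the following, with probability $1-\eta$, for all $o$ and both criteria:
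$$|Q(o\mid o)-\rho(o)|\le C\sqrt{D/n},\qquad R(o,\hat\theta(o))\le\rho(o)+CD/n. \tag{2}$$

Identity (1) also gives $W(o')\le Q^{\rm cv}(o'\mid o)$ for every $o$. Along a cross-validated run, therefore,
$$Q^{\rm cv}(o_{T+1}\mid o_{T+1})-CD/n\le W(o_{T+1})\le Q^{\rm cv}(o_{T+1}\mid o_T)\le Q^{\rm cv}(o_T\mid o_T).$$
Along a training run, $Q^{\rm tr}(o_T\mid o_T)$ is nonincreasing. Both claims follow from (2). $\square$

### 3.2 Data generating process

Our examples have three components. A *motor* makes the cross-validated run rotate through three phases of equal risk. A *track* turns each rotation into a step forward and blocks steps backward. A *load* makes the risk increase with the distance travelled.

Fix integers $q$ and $M$. The covariate is $X=G+U$, where $G$ is an integer block label and $U$ is independent of $G$ and uniform on $[0,1)$. There are $q$ track blocks and one load block, each of probability $\omega=1/(2q+2)$. There are $3M$ motor blocks, each of probability $1/(6M)$.

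Every block has two experts of its own. A router places one threshold in each block, and sends the values of $U$ below it to the left expert and the rest to the right expert. The regions are thus $2(q+1+3M)$ intervals.

**Track blocks:** Here $Y=\phi(U)$, where $\phi=-\sqrt3$ below $1/4$, $\phi=\sqrt3$ above $3/4$, and
$$\phi(u)=\frac{2u-1}{2\sqrt{u(1-u)}}\quad\text{on }[1/4,3/4].$$
The function $\phi$ is nondecreasing and has integral zero. For $a\in[1/4,3/4]$ we have $\int_0^a\phi=-\sqrt{a(1-a)}$. The left and right means at threshold $a$ therefore satisfy
$$\mu_-=-\sqrt{\tfrac{1-a}{a}},\qquad\mu_+=\sqrt{\tfrac a{1-a}},\qquad \frac{\mu_-+\mu_+}2=\phi(a),\qquad a\mu_-^2+(1-a)\mu_+^2=1. \tag{3}$$
By the last identity, the threshold has no effect on $\rho$. The middle part of $\phi$ is a rescaled quantile function of Student's $t_2$ law, for which the midpoint identity is known [8].

**Load block:** Here $Y=-1$ for $U<1/2$ and $Y=1$ otherwise. The threshold is $1/2+b$ with $b\ge0$. The block contributes $4\omega b/(1+2b)$ to $\rho$.

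**Motor blocks:** Here $Y$ is an independent uniform sign on the third quarter $U\in[1/2,3/4)$, and $Y=0$ elsewhere. A block in *setting* $j\in\{0,1,2\}$ has threshold $(j+1)/4$. In *phase* $\alpha\in\mathbb Z_3$, the $g$-th motor block has setting $\alpha+g \bmod 3$. All conditional means vanish, so the phase has no effect on $\rho$.

A router is thus specified by a phase $\alpha$, a vector $a\in\mathbb R^q$ of track thresholds, and a load $b$. Our classes will contain routers with $b=0$, so
$$\rho(o)-\rho_*=\frac{4\omega b}{1+2b}. \tag{4}$$

### 3.3 The cost of one move

Both criteria are sums over blocks. For a move from $o=(\alpha,a,b)$ to $o'=(\alpha',a',b')$, write
$$Q(o'\mid o)-Q(o\mid o)=\Delta_{\rm motor}(\alpha'\mid\alpha)+\Delta_{\rm track}+\Delta_{\rm load}.$$

**Lemma 3.3 (motor).** *With probability at least $1-Ce^{-cM}-CMe^{-cn/M}$, the following holds for every $\alpha$. The function $\Delta_{\rm motor}(\cdot\mid\alpha)$ is minimized at $\alpha+1$ for $Q^{\rm cv}$ and at $\alpha$ for $Q^{\rm tr}$. In both cases its other two values exceed the minimum by at least $M/(4n)$.*

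**Proof.** Each combination of motor block, quarter and fold has expected count $\nu=n/(24MV)$. Fix a small constant $\zeta$. All these counts lie in $[(1-\zeta)\nu,(1+\zeta)\nu]$ except with probability $CMe^{-cn/M}$. Condition on covariates with this property.

Consider a block fitted in setting $j$ and evaluated in setting $j'$. Only the expert fitted on the third quarter can make a nonzero prediction. Let $\kappa_{jj'}$ be the number of quarters that this expert receives in setting $j'$, so that
$$\kappa_{0j'}=\kappa_{1j'}=3-j',\qquad\kappa_{2j'}=j'+1.$$
Let $\chi_{jj'}$ be the indicator that it keeps the third quarter. Thus $\chi_{jj'}=1$ exactly when $j,j'\in\{0,1\}$ or $j=j'=2$.

Let $S_v$ be the sum of the block's outcomes in fold $v$. Let $\theta_v$ be this expert's prediction for fold $v$, and $n'_v$ the number of points of that fold it receives. Apart from $\sum Y_i^2$, the block contributes to $nQ$ the amount
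$$\xi=\sum_v\big(n_v'\theta_v^2-2\chi_{jj'}\theta_vS_v\big).$$
Under cross validation, $\theta_v$ is $\sum_{u\ne v}S_u$ divided by a count close to $(V-1)\nu\kappa_{jj}$, and it is independent of $S_v$. Under training losses, $\theta_v$ is $\sum_uS_u$ divided by a count close to $V\nu\kappa_{jj}$. Up to errors $O(\zeta)$, the conditional means are
$$\mathbb E\xi^{\rm cv}=\frac V{V-1}\cdot\frac{\kappa_{jj'}}{\kappa_{jj}^2},\qquad \mathbb E\xi^{\rm tr}=\frac{\kappa_{jj'}}{\kappa_{jj}^2}-\frac{2\chi_{jj'}}{\kappa_{jj}}.$$
Summing over $j=0,1,2$ with $j'=j+\alpha'-\alpha \bmod 3$ gives:

| $\alpha'-\alpha$ | $0$ | $1$ | $2$ |
|---|---|---|---|
| $\frac{V-1}V\sum_j\mathbb E\xi^{\rm cv}$ | $14/12$ | $7/12$ | $13/12$ |
| $\sum_j\mathbb E\xi^{\rm tr}$ | $-14/12$ | $-1/12$ | $1/12$ |

In each row the claimed minimizer wins by at least $1/2$. Every phase has $M$ blocks in each setting. Choose $\zeta$ so that the $O(\zeta)$ errors total at most $M/16$.

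The blocks are conditionally independent, and $|\xi|\le C\sum_vS_v^2/\nu$ has bounded sub-exponential norm. By Bernstein's inequality [15, Theorem 2.8.1], each of the $18$ totals (nine pairs of phases, two criteria) is within $M/16$ of its mean except with probability $2e^{-cM}$. A margin of at least $M/2-4M/16=M/4$ remains. $\square$

Let $\mathcal E(\varepsilon)$ be the event that, in every fold, the empirical frequency of every interval of values of $X$ is within $\varepsilon$ of its probability. The Dvoretzky–Kiefer–Wolfowitz inequality [6] gives
$$\Pr(\mathcal E(\varepsilon))\ge1-2V\exp\big(-n\varepsilon^2/(2V)\big). \tag{5}$$
Let $H(b)$ be the fraction of the sample that lies in the load block with $1/2\le U<1/2+b$.

**Lemma 3.4 (track and load).** *There are an absolute constant $\sigma\in(0,1/100]$ and constants $\varepsilon_0,C$ depending on $q$ with the following property. Suppose $\mathcal E(\varepsilon)$ holds with $\varepsilon\le\varepsilon_0$. Then for both criteria, all $a,a'\in[\frac12-\sigma,\frac12+\sigma]^q$ and all $b,b'\in[0,\sigma]$,*
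$$3\omega|a'-a|^2-C\varepsilon^2\le\Delta_{\rm track}\le5\omega|a'-a|^2+C\varepsilon^2,$$
$$\Delta_{\rm load}=\lambda\,\big(H(b')-H(b)\big)\quad\text{for some }\lambda\in[3,4].$$

**Proof.** Let $\psi$ be monotone on an interval. The superlevel sets of its positive and negative parts are intervals. Hence, on any union of folds, its empirical and true integrals over that interval differ by at most $2\varepsilon\sup|\psi|$. In particular, all fitted means in the track and load blocks are within $C\varepsilon$ of their population values.

Consider one track block, with scalar thresholds $a$ and $a'=a+h$, and fitted means $\theta_\pm$ for the fold at hand. Moving the point $u$ from the right expert to the left changes its loss by
$$\psi(u)=2(\theta_+-\theta_-)\Big(\phi(u)-\frac{\theta_-+\theta_+}2\Big).$$
This function is monotone, and by (3) it is $O(|h|+\varepsilon)$ between $a$ and $a'$. Replace the empirical measure by the true one, and then $\theta_\pm$ by $\mu_\pm$. The total error is at most $C\varepsilon(|h|+\varepsilon)\le\omega h^2/2+C\varepsilon^2$. What remains is
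$$\frac{2\omega}{\sqrt{a(1-a)}}\int_a^{a'}\big(\phi(u)-\phi(a)\big)\,du=4\omega h^2\,(1+O(\sigma)),$$
since $\phi'(1/2)=2$. Take $\sigma$ small and sum over the track blocks.

In the load block, every point that moves has $Y=1$, and the right expert predicts exactly $1$. The left expert predicts some $\theta_-\in[-1,-1+4\sigma+C\varepsilon]$. Each point moved from right to left therefore adds $(1-\theta_-)^2\in[3,4]$ to the total loss. $\square$

### 3.4 Turning rotation into ascent

We use Assouad's embedding theorem [1] in the following form. For $\beta\in\{1,1/2\}$ there are $q_0$, $\Lambda$ and a map $A:[0,1]\to\mathbb R^{q_0}$ with $A(0)=0$ and
$$|\tau-\tau'|^\beta\le|A(\tau)-A(\tau')|^2\le\Lambda|\tau-\tau'|^\beta. \tag{6}$$

Routers will be indexed by a phase $\alpha$ and a position $t\in[0,N]$, and their track thresholds will be read from a map $z(\alpha,t)$. For a move from $(\alpha,s)$ to $(\alpha',t)$, let $\Delta z=z(\alpha',t)-z(\alpha,s)$ and define
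$$\Gamma_-(\alpha',t)=3|\Delta z|^2-|t-s|^\beta-2,\qquad\Gamma_+(\alpha',t)=5|\Delta z|^2+|t-s|^\beta+2.$$
In suitable units, these will bracket the combined cost of the track and the load.

**Lemma 3.5.** *There is $B\ge1$, depending only on $\beta$, such that for every integer $N\ge1$ some map $z=z_N:\mathbb Z_3\times[0,N]\to\mathbb R^{q_0+4}$ has the following properties for every starting point $(\alpha,s)$.*

*(a) $|z|^2\le BN^\beta$ and $|z(\alpha,t)-z(\alpha,s)|^2\le B|t-s|^2$.*

*(b) $\Gamma_-(\alpha',t)\ge\frac12|t-s|^\beta-B$ for all $(\alpha',t)$, and $\Gamma_+(\alpha+1,s)\le B$.*

*(c) If $s\le N-1$ and $t\le s+\frac12$, then $\Gamma_-(\alpha+1,t)>\Gamma_+(\alpha+1,s+1)$.*

*(d) At integer $t$, the first $q_0$ coordinates of $z(\alpha,t)$ are $N^{\beta/2}A(t/N)$.*

**Proof.** Let $w$ be the linear interpolation of $N^{\beta/2}A(t/N)$ between the integers. By (6), $w$ is $\sqrt\Lambda$-Lipschitz and stays within $\sqrt\Lambda$ of the function it interpolates. Hence
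$$\tfrac12|t-s|^\beta-4\Lambda\le|w(t)-w(s)|^2\le\Lambda|t-s|^2 .$$
Write $\mathbf c(x)=(\cos2\pi x,\sin2\pi x)$ and set
$$z(\alpha,t)=\Big(w(t),\ r_1\mathbf c\big(t/L\big),\ r_2\mathbf c\big((t-\alpha)/3\big)\Big).$$
The parameters are chosen in this order:

1. Put $d=17\Lambda+6$, $B_0=12\Lambda+2$ and $B_1=5(\Lambda+d)+3$, so that $6d>B_0+B_1$.
2. Take $L\ge3$ so large that $\sin^2(3\pi/(2L))\ge2\sin^2(\pi/L)$ and $\frac12(L/2)^\beta>B_0+B_1$.
3. Define $r_1$ by $4r_1^2\sin^2(\pi/L)=d$.
4. Take $r_2$ with $3r_2^2>B_0+B_1$.

For every move,
$$\Gamma_-(\alpha',t)+B_0\ge\tfrac12|t-s|^\beta+12r_1^2\sin^2\frac{\pi(t-s)}L+12r_2^2\sin^2\frac{\pi(t-s-\alpha'+\alpha)}3. \tag{7}$$
Also $\Gamma_+(\alpha+1,s)=15r_2^2+2$. Properties (a), (b) and (d) follow for large enough $B$.

The move to $(\alpha+1,s+1)$ leaves the second circle in place, so $\Gamma_+(\alpha+1,s+1)\le B_1$. For (c), it suffices that the right side of (7) exceed $B_0+B_1$ when $\alpha'=\alpha+1$ and $t\le s+\frac12$. There are three cases.

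- If $-\frac32\le t-s\le\frac12$, its third term is at least $3r_2^2$.
- If $\frac32\le s-t\le\frac L2$, its second term is at least $6d$.
- If $s-t>\frac L2$, its first term is at least $\frac12(L/2)^\beta$.

Each of these bounds exceeds $B_0+B_1$. $\square$

**Lemma 3.6.** *Consider the routers $(\alpha,t)$ with $t\in\delta\mathbb Z\cap[0,N]$, where $1/\delta$ is an integer. Suppose the conclusion of Lemma 3.3 holds. Suppose also that, for some $0<\gamma\le M/(10Bn)$, every move between these routers satisfies*
$$\gamma\Gamma_-\le\Delta_{\rm track}+\Delta_{\rm load}\le\gamma\Gamma_+ \tag{8}$$
*under $Q^{\rm cv}$. Then a cross-validated run among them advances the phase at every step, and its positions satisfy*
$$t_T\ge\min(T/2,\ N-B'),\qquad B'=1+(4B)^{1/\beta}.$$

**Proof.** Let the current router be $(\alpha,s)$, and subtract $\Delta_{\rm motor}(\alpha+1\mid\alpha)$ from the cost of every move. By Lemma 3.5(b), moving to $(\alpha+1,s)$ costs at most $B\gamma$. A move to any other phase costs at least $M/(4n)-B\gamma>B\gamma$.

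The next router is therefore some $(\alpha+1,t)$, and (b) gives $|t-s|^\beta\le4B$. If $s\le N-1$, then (c) gives $t>s+\frac12$. If $s>N-1$, then $t\ge N-B'$. The claim follows by induction. $\square$

### 3.5 A matching lower bound

**Theorem 3.7.** *There are constants $C,c>0$ such that the following holds whenever $C\log n\le K\le cn/\log n$. There are a distribution with a scalar covariate and a class $\mathcal O$ of at most $n$ routers, whose nonempty regions are intervals of probability at least $c/K$, such that with probability at least $1-1/n$, simultaneously for all starts $o_0\in\mathcal O$:*

*(i) The training run reaches an optimal router within $Cn/K$ iterations and stays there.*

*(ii) The cross-validated run changes router at every iteration, and for all $T$,*
$$\mathcal R_T-\rho_*\ \ge\ \rho(o_T)-\rho_*\ \ge\ c\min\Big(\frac{TK}n,\,1\Big).$$
*For $T\ge Cn/K$ it satisfies $\rho(o_T)\ge\max_{o\in\mathcal O}\rho(o)-CK/n$.*

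**Proof.** Take $\beta=1$ and $q=q_0+4$. Let $M$ be the largest integer with $2(q+1+3M)\le K$. Then $M\asymp K$, and at most five experts are unused. Put
$$\gamma=\frac M{10Bn},\qquad N=\Big\lfloor\frac{\omega\sigma^2}{B\gamma}\Big\rfloor\asymp\frac nK,\qquad\delta=\frac1{\lceil20B\rceil}.$$
For $t\in\delta\mathbb Z\cap[0,N]$, the router $(\alpha,t)$ has phase $\alpha$ and
$$a=\tfrac12\mathbf 1+\sqrt{\gamma/\omega}\;z_N(\alpha,t),\qquad b=\frac{\gamma t}{5\omega}.$$
These values lie in the ranges required by Lemma 3.4, by Lemma 3.5(a) and the choice of $N$. There are $3(N/\delta+1)\le n$ routers. By (4), $\rho-\rho_*$ is an increasing function of $t$ alone. It vanishes at $t=0$, is at least $2\gamma t/5$, and is $\gamma$-Lipschitz.

We work on the intersection of three events.

1. The event of Lemma 3.3.
2. The event $\mathcal E(\varepsilon)$, where $\varepsilon^2$ is a small enough constant multiple of $\gamma$ that the error $C\varepsilon^2$ in Lemma 3.4 is at most $\gamma\delta/10$.
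3. The event that each interval between consecutive load thresholds contains between $5/6$ and $5/4$ times its expected count, which is $n\gamma\delta/5\asymp M$.

By (5) and Chernoff's bound, the total failure probability is at most $Cne^{-cM}+CMe^{-cn/M}$. This is at most $1/(2n)$ when the constants in the range of $K$ are chosen suitably.

On these events Lemma 3.4 gives, for both criteria and every move from $(\alpha,s)$ to $(\alpha',t)$,
$$3|\Delta z|^2-\frac\delta{10}\le\frac{\Delta_{\rm track}}\gamma\le5|\Delta z|^2+\frac\delta{10},\qquad\frac{\Delta_{\rm load}}\gamma=\lambda'(t-s)\ \text{ with }\lambda'\in[\tfrac12,1]. \tag{9}$$
This implies (8). Since $N\ge2B'$ in our range and $\gamma N$ has constant order, Lemma 3.6 yields (ii).

For (i), note that staying put costs $0$. By Lemmas 3.3 and 3.5(b), changing phase costs at least $M/(4n)-B\gamma>0$. By (9), a move to $t>s$ in the same phase costs at least $\gamma(\delta/2-\delta/10)>0$. If $s>0$, the move to $(\alpha,s-\delta)$ costs at most
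$$\gamma\big(5B\delta^2+\delta/10-\delta/2\big)<0 .$$
So the position falls by at least $\delta$ at each iteration until it reaches $0$, and then the router stays fixed. This takes at most $N/\delta\le Cn/K$ iterations. $\square$

**Discussion of Theorem 3.7.** For $|\mathcal O|\le n$, $\eta=1/n$ and $K$ in this range, Theorem 3.2 has $D\asymp K$. Thus, for every $T\ge\sqrt{n/K}$, the worst-case increase in risk has exact order $\min(TK/n,1)$. A guarantee of order $\sqrt{K/n}$ relative to the start survives $O(\sqrt{n/K})$ iterations, and in general no longer.

### 3.6 Inconsistency for a fixed distribution and a fixed class

The example above changes with $n$, whereas the rate theorem of [12] fixes the distribution and the class. We now fix both.

**Theorem 3.8.** *There is $c>0$ such that for every $\eta\in(0,1)$ the following objects exist, none depending on $n$: an integer $K\le C\log(2/\eta)$, a distribution with a bounded scalar covariate, and a countable class $\mathcal O$ of routers whose regions are $K$ intervals. For all large $n$ there is an optimal router $o_0\in\mathcal O$, depending on $n$ but not on the data, such that with probability at least $1-\eta$ the cross-validated run from $o_0$ satisfies*
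$$\mathcal R_T\ge\rho(o_T)\ge\rho_*+c\qquad\text{for all }T\ge n^2.$$

**Proof.** We put one copy of the construction at each scale, and use an extra track block to keep the copies apart. Take $\beta=1/2$, $q=q_0+5$, $r^2=2(B+2)$ and $c_0=\omega\sigma^2/(B+r^2)$. Let $M\ge320B$ be an integer that is a large enough multiple of $\log(2/\eta)$, and let $K=2(q+1+3M)$.

For each level $\ell\ge0$, put $N_\ell=16^\ell$ and $\gamma_\ell=c_0N_\ell^{-1/2}$. For $t\in\{0,\dots,N_\ell\}$ and $\tau=t/N_\ell$, the router $(\ell,\alpha,t)$ has phase $\alpha$ and
$$a=\tfrac12\mathbf 1+\sqrt{\gamma_\ell/\omega}\;\big(z_{N_\ell}(\alpha,t),\,r\big),\qquad b=(c_0/12)^2\,\tau .$$
These values lie in the ranges of Lemma 3.4. Let $\mathcal O$ consist of all such routers.

For large $n$, choose $\ell$ with $M/(40Bn)<\gamma_\ell\le M/(10Bn)$, and write $\gamma=\gamma_\ell$ and $N=N_\ell$. Then $n\gamma\ge8$. Start at $(\ell,0,0)$, which is optimal by (4).

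We first control the load at all scales. The range of $k$ independent uniform variables on $[0,1]$ is at most $h$ with probability at most $kh^{k-1}$. So the probability that some $k\ge3$ observations lie in an interval of probability at most $(k/(3n))^2$ is bounded by
$$\sum_{k=3}^n\binom nk k\Big(\frac k{3n}\Big)^{2k-2}\le\sum_{k=3}^n9k\Big(\frac e9\Big)^k\Big(\frac kn\Big)^{k-2}=O(1/n).$$
Outside this event, every interval of probability $h$ holds at most $2+3n\sqrt h$ observations.

Assume also the event of Lemma 3.3, and $\mathcal E(\varepsilon)$ with $\varepsilon$ chosen so that the error $C\varepsilon^2$ in Lemma 3.4 equals $\gamma$. The total failure probability is at most $Ce^{-cM}+o(1)$, which is at most $\eta$ for large $n$. For any two routers in $\mathcal O$, Lemma 3.4 now gives
$$|\Delta_{\rm load}|\le8/n+c_0|\tau-\tau'|^{1/2}\le\gamma+c_0|\tau-\tau'|^{1/2}. \tag{10}$$
Within level $\ell$, the right side equals $\gamma(1+|t-s|^{1/2})$. Hence (8) holds for moves within that level.

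Next consider a move from level $\ell$ to a level $\ell'\ne\ell$. By Lemma 3.5(d), the first $q_0$ track thresholds are $\frac12\mathbf 1+\sqrt{c_0/\omega}\,A(\tau)$ at every level. The last track threshold moves by at least $\frac r2\sqrt{\gamma/\omega}$. From (6) and (10),
$$\Delta_{\rm track}+\Delta_{\rm load}\ \ge\ 2c_0|\tau-\tau'|^{1/2}+\tfrac34r^2\gamma-2\gamma\ >\ B\gamma.$$
Advancing the phase at the current level and position is strictly cheaper. That move minimizes the motor cost, and its other costs total at most $B\gamma$. So the run never leaves level $\ell$, and Lemma 3.6 applies.

Finally, $2N=2(c_0/\gamma)^2\le n^2$ and $N\to\infty$. For large $n$ and $T\ge n^2$ we get $t_T\ge N/2$. By (4), $\rho(o_T)-\rho_*\ge\omega(c_0/12)^2$, which does not depend on $\eta$. $\square$

**Discussion of Theorem 3.8.** The predictors here are bounded step functions with $K$ pieces, so they and their squared losses have uniformly bounded sectional variation. The $O_P(n^{-1/2})$ bound of [12] therefore applies to the exact minimizer of $Q^{\rm cv}(o\mid o)$. Theorem 3.8 shows that this minimizer cannot be replaced by the output of Algorithm 1, even with an optimal start.

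Some geometry of Whitney's type is necessary for such an example. Define the one-step population gain by
$$g(o)=\rho(o)-\inf_{o'\in\mathcal O}R(o',\mu(o))\ \ge0.$$
Call $y$ a *stationary value* if some sequence of routers has $\rho\to y$ and $g\to0$. The following is the usual argument that perturbed descent cannot cross a regular value; compare [2, Lemma 4].

**Proposition 3.9.** *Fix the distribution, $K$ and $\mathcal O$. Suppose $\epsilon_n=\sup_{o,o'}|Q^{\rm cv}(o'\mid o)-R(o',\mu(o))|$ tends to $0$ in probability. If $y$ is not a stationary value, then with probability tending to one, every cross-validated run with $\rho(o_0)\le y$ has $\rho(o_T)\le y$ for all $T$.*

**Proof.** There is $h>0$ such that $g(o)\ge h$ whenever $|\rho(o)-y|\le h$. At each step,
$$\rho(o_{T+1})\le R(o_{T+1},\mu(o_T))\le\rho(o_T)-g(o_T)+2\epsilon_n.$$
Suppose $2\epsilon_n\le h$. Then a risk in $[y-h,y]$ cannot increase, and a risk below $y-h$ cannot pass $y$. $\square$

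In Theorem 3.8 the regions are intervals with probabilities bounded below, so the hypothesis holds by the uniform law of large numbers. That example therefore has a whole interval of stationary values. The use of fractal arcs to obtain an interval of critical values goes back to Whitney [16]; see also Norton [9].

### 3.7 Two linear experts and a decision stump

The experiments in [12] use linear experts and stump routers, among other choices, and they allow the router to see a subset of the covariates. The effect persists in such a setting when the router is optimized over all stumps.

**Corollary 3.10.** *Let $n$ and $K$ be as in Theorem 3.7. There is a distribution with at most $K/2$ regression features and at most $n$ binary routing covariates for which the following holds. Use two experts, each fitted by least squares on the regression features. Let the routers be all maps to $\{1,2\}$ that depend on at most one routing covariate, and let $\rho$ be the risk with population least squares experts. Then (i) and (ii) of Theorem 3.7 hold with probability at least $1-1/n$ for all nonconstant starts, with the maximum in (ii) taken over nonconstant routers.*

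**Proof.** Use the distribution of Theorem 3.7, with the block indicators as regression features. For each $o\in\mathcal O$, add the routing covariate $Z_o$ that indicates whether $o$ sends $X$ to the left expert of its block.

Under the stump that sends $Z_o=1$ to expert 1 and $Z_o=0$ to expert 2, least squares returns exactly the left and right means in each block. These stumps therefore reproduce $\mathcal O$, with the same risks and criteria. The remaining routers are their mirror images, which have the same risks, and two constants, whose risks are no smaller. By symmetry, it suffices to show that neither criterion moves from a router in $\mathcal O$ to a mirror image or a constant.

Add to the events of Theorem 3.7 the event that all fitted motor means are at most $\omega/12$ in absolute value. By Hoeffding's inequality this costs probability at most $CMe^{-cn/M}\le1/(2n)$. Now consider a move to a mirror image or a constant.

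- In the motor blocks, any reassignment gains at most $\omega/4$ per observation.
- In the track blocks, any reassignment gains at most $C\varepsilon$ per observation, because $\phi$ is monotone and the fitted midpoint is within $C\varepsilon$ of $\phi(a)$.
- The load block currently contributes at most $\omega/4$ to $Q$. The move sends either all its points with $U<1/2$ to the right expert, or all its points with $U\ge1/2+\sigma$ to the left expert. The contribution becomes at least $3(\omega(1/2-\sigma)-\varepsilon)\ge\omega$.

The move thus raises the criterion by at least $\omega/2-C\varepsilon>0$, so it is never chosen. $\square$

## 4 Practical Aspects: Restarts, Stopping and Scope

Restarts are the remedy for local minima used in [12]. They do not help in Theorem 3.7 if each run is long and only its last iterate is kept, because the theorem holds for all starts on the same sample. Waiting for convergence does not help either, since the router changes at every iteration.

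A simple change removes the problem. Record $Q^{\rm cv}(o_T\mid o_T)$ along the run and return the iterate where it is smallest. For a finite class, (2) shows that with probability $1-\eta$ the risk of this output is at most
$$\min_T\rho(o_T)+C\sqrt{D/n},$$
however long the run is.

Our lower bounds are worst-case statements. The router classes, or in Corollary 3.10 the routing covariates, are built for the purpose, and the constants are far from practical values. We make no claim about the class of all interval partitions or about neural network routers. We also leave open whether the term $TD/n$ is sharp when $\log|\mathcal O|$ is much larger than $K$.

## 5 Conclusions

Cross validation reliably compares completed fits of the CSL, but inside the alternating loop its errors can accumulate. For constant experts, at most $n$ routers and $C\log n\le K\le cn/\log n$, the worst-case increase in risk after $T\ge\sqrt{n/K}$ iterations has order $\min(TK/n,1)$. The increase can occur from an optimal start, and on samples where training losses lead to an optimum from every start. A rate theorem for Algorithm 1 of [12] must therefore limit the number of iterations, select among the iterates, or add assumptions that exclude these examples.
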